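# A CONVERSE TO RIEDEL'S IDENTITY FOR SPACES OF COMPLEX MATRICES, WITH APPLICATION TO CENTERED DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal L$ be a complex linear space of matrices, possibly rectangular or all singular, and consider the Moore–Penrose inverses of its members of maximal rank. We determine the spaces for which these inverses form a complex manifold, and those for which they lie in a linear space of the same dimension as $\mathcal L$. Every space of the second kind consists of rank augmenting sums $A+(V_1+W_1)G(V_2+W_2)^*$ with $V_i$ and $W_i$ fixed. Here $G$ ranges over a Jordan algebra, and $A$ is assembled from general rectangular matrices, general skew-symmetric matrices of odd order, and exterior multiplications. We also treat complex affine spaces and the inverses of the members of all ranks, and apply the results to least squares designs.

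**AMS(MOS) subject classifications.** 15A09, 15A30, 17B10, 17C50

Riedel's identity [1] for rank augmenting updates reads

$$
\big(A+(V_1+W_1)G(V_2+W_2)^*\big)^+=A^+-C_2V_2^*A^+-A^+V_1C_1^*+C_2\,(G^{-1}+V_2^*A^+V_1)\,C_1^* . \tag{1}
$$

Here $^+$ is the Moore–Penrose inverse, $G$ is nonsingular, $W_i$ has full column rank, and $C_i=W_i(W_i^*W_i)^{-1}$. With $M(\cdot)$ for the column space, the hypotheses are $M(V_1)\subset M(A)\perp M(W_1)$ and $M(V_2)\subset M(A^*)\perp M(W_2)$. Later work [2–4] gives related formulas for rank additive sums and for matrices over rings.

While $V_i$ and $W_i$ stay fixed, the right side of (1) is linear in the pair $(A^+,G^{-1})$. The identity therefore produces linear spaces of singular matrices whose generalized inverses again fill a linear space. In this article we ask which spaces have this property, and how many of them (1) accounts for.

If the space contains a nonsingular matrix, the answer is known: up to a fixed factor, the space is a *Jordan algebra*, by which we mean a linear space of square matrices that contains $I$ and is closed under squaring. This goes back to Jensen [5] and is developed in [6–8], most recently by Dinu and Vodička. Singular and rectangular examples are supplied by the *J\*-algebras* of Harris [9], the complex linear spaces closed under $X\mapsto XX^*X$. The blocks in our normal form are familiar from their classification [10, 11]. We assume neither invertibility nor closure under a product. We show that these blocks are forced as soon as the inverses form a complex manifold.

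Let $\mathcal L$ be a complex linear space of $m\times n$ matrices, of dimension $d\ge1$. Its members of maximal rank form a connected, open and dense subset $\mathcal L^\circ$. Put

$$
\mathcal L^+=\{X^+ : X\in\mathcal L^\circ\}.
$$

Since $X\mapsto X^+$ is a diffeomorphism on the matrices of a given rank, $\mathcal L^+$ is a real submanifold of dimension $2d$. We call $\mathcal L$ *flat* if $\mathcal L^+$ lies in a complex linear space of dimension $d$. In that case $\mathcal L^+$ is open in this space, and so is a complex manifold.

A *variable* is a matrix $Z$ of one of the following two kinds. Each kind has its own *blocks*, in which $c$ denotes a positive constant.

* $Z$ ranges over all $q\times p$ matrices, $1\le p<q$. It has the *tall* block $Z$ and the *wide* block $Z^T$. If $p=1$, it also has the *singular* blocks $c\,\varepsilon_j(Z)$, $1\le j\le q-2$. Here $\varepsilon_j(Z):\Lambda^j\mathbb C^q\to\Lambda^{j+1}\mathbb C^q$ is the map $x\mapsto Z\wedge x$, written in the standard orthonormal bases.
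* $Z$ ranges over all skew-symmetric matrices of odd order $q\ge5$. It has the *singular* blocks $cZ$.

A *block system* consists of finitely many independent variables, possibly none, each with a nonempty finite list of its blocks. Repetitions are allowed. Let $B_w$, $B_t$ and $B_s$ be the block diagonal sums of the wide, tall and singular blocks. Then $B=\operatorname{diag}(B_w,B_t,B_s)$ ranges over a linear space $\mathcal B$. Our normal form is

$$
X=RTS^*,\qquad
T=\begin{pmatrix}B_w&K_1&K_2&0\\0&G&K_3&0\\0&0&B_t&0\\0&0&0&B_s\end{pmatrix},\qquad
\begin{aligned}R^*R&=\operatorname{diag}(\Gamma,I,I),\\ S^*S&=\operatorname{diag}(I,\Delta,I).\end{aligned} \tag{2}
$$

The matrices $R$ and $S$ are fixed, and $\Gamma$ and $\Delta$ are positive definite. The block $\Gamma$ covers the first two block rows of $T$, and $\Delta$ covers its second and third block columns. The matrix $G$ is $k\times k$. Empty blocks are allowed, and $\det G=1$ if $k=0$.

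**Theorem 1.** *The set $\mathcal L^+$ is a complex submanifold if and only if $\mathcal L$ is the set of matrices (2), where $B$ ranges over the space $\mathcal B$ of a block system and, independently, $K=(G,K_1,K_2,K_3)$ ranges over a linear space on which $\det G\not\equiv0$. In that case $X\in\mathcal L^\circ$ exactly when $B\in\mathcal B^\circ$ and $\det G\ne0$, and then $X^+=S^{+*}T^+R^+$ with*

$$
T^+=\begin{pmatrix}B_w^+&-B_w^+K_1G^{-1}&-B_w^+(K_2-K_1G^{-1}K_3)B_t^+&0\\0&G^{-1}&-G^{-1}K_3B_t^+&0\\0&0&B_t^+&0\\0&0&0&B_s^+\end{pmatrix}. \tag{3}
$$

Proof: Besides standard representation theory, we use the following consequence of Satake's classification [12]; see also [13, §1.3].

*Let $\mathfrak s$ be a simple complex Lie algebra and $N$ an irreducible $\mathfrak s$-module. Suppose that $h\in\mathfrak s$ is diagonalizable on $N$ with exactly two eigenvalues, which differ by $1$. If $\mathfrak s$ is not isomorphic to any $\mathfrak{sl}_q$, these eigenvalues are $\pm\frac12$. If $\mathfrak s=\mathfrak{sl}(U)$ with $\dim U=q$, then $h=\pi-(p/q)I$ for an idempotent $\pi$ of rank $p$, and $N\cong\Lambda^jU$, where $0<p,j<q$. Moreover, $j\in\{1,q-1\}$ unless $p\in\{1,q-1\}$.*

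*Step 1: the tangent space.* For $X\in\mathcal L^\circ$ write $Y=X^+$, $P=XY$ and $Q=YX$. Every $H\in\mathcal L$ satisfies $(I-P)H(I-Q)=0$, since otherwise $X+tH$ would have larger rank for small $t\neq0$. The derivative of $X^+$ in the direction $H$ is [14]

$$
\partial(H)=-YHY+YY^*H^*(I-P)+(I-Q)H^*Y^*Y .
$$

This real linear map is injective on the matrices with $(I-P)H(I-Q)=0$. Its first term is complex linear in $PHQ$, and the other two are conjugate linear in $H-PHQ$. Hence $\mathrm i\,\partial(H)=\partial(2\mathrm i\,PHQ-\mathrm iH)$. A real submanifold is complex exactly when all its tangent spaces are complex. Thus $\mathcal L^+$ is complex if and only if

$$
P\mathcal LQ\subset\mathcal L\qquad\text{for every }X\in\mathcal L^\circ . \tag{4}
$$

*Step 2: sufficiency.* If $Z$ is a value of a variable, so is $Z^{+*}$. Each block $b$ satisfies $b(Z)^+=c^{-2}\,b(Z^{+*})^*$, with $c=1$ for tall and wide blocks. For exterior multiplication this follows from $\varepsilon_j\varepsilon_{j-1}=0$ and $\varepsilon_j^*\varepsilon_j+\varepsilon_{j-1}\varepsilon_{j-1}^*=|Z|^2I$. Hence $\mathcal B$ is flat, and so satisfies (4).

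Let $B_w$ have $w$ rows and let $B_t$ have $t$ columns. The leading $3\times3$ block part of $T$ has rank at most $w+k+\operatorname{rank}B_t$, and at most $\operatorname{rank}B_w+k+t$. When $B_w$ and $B_t$ have full rank, its rank is $w+\operatorname{rank}G+t$. This gives the description of $\mathcal L^\circ$.

On $\mathcal L^\circ$, multiplying out (3) gives

$$
TT^+=\operatorname{diag}(I,I,B_tB_t^+,B_sB_s^+),\qquad T^+T=\operatorname{diag}(B_w^+B_w,I,I,B_s^+B_s).
$$

These projections commute with $R^*R$ and $S^*S$ respectively. The four Penrose equations follow, both for (3) and for $X^+=S^{+*}T^+R^+$. If $H\in\mathcal L$ has parameters $(B',K')$, then $PHQ$ has parameters $(BB^+B'B^+B,\,K')$. Since $\mathcal B$ satisfies (4), so does $\mathcal L$.

*Step 3: a Lie algebra acting on $\mathcal L$.* From now on assume (4). We regard $\mathcal L$ as a subspace of $\operatorname{Hom}(F,E)$, where $E$ is the sum of the column spaces of its members and $F$ is the orthogonal complement of their common kernel. The inclusions of $E$ and $F$ will be absorbed into $R$ and $S$.

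A pair $\xi=(\xi_1,\xi_2)\in\operatorname{End}E\oplus\operatorname{End}F$ acts on $\operatorname{Hom}(F,E)$ by $\xi\cdot H=\xi_1H-H\xi_2$. For $X\in\mathcal L^\circ$ put $h=h_X=(P,I-Q)$. Then $h\cdot H=PHQ$ for $H\in\mathcal L$. So $h$ acts as an orthogonal projection on each of $E$, $F$ and $\mathcal L$, where $\mathcal L$ carries the trace inner product. Also $h\cdot X=X$.

Let $\mathfrak h$ be the complex Lie algebra generated by all the $h_X$. It is closed under adjoints. Hence it is the direct sum of its center and of simple ideals $\mathfrak s_1,\dots,\mathfrak s_r$, each closed under adjoints. The modules $E$, $F$ and $\mathcal L$ are orthogonal sums of irreducible $\mathfrak h$-modules.

By Step 1, the derivative of $h_X$ in the direction $H\in\mathcal L$ is

$$
\dot h=\eta+\eta^*,\qquad \eta=\big((I-P)HY,\;-YH(I-Q)\big).
$$

We have $[h,\eta]=-\eta$. Both $\dot h$ and $[\dot h,h]=\eta-\eta^*$ lie in $\mathfrak h$, so $\eta\in\mathfrak h$. We claim that

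$$
\xi\mapsto\xi\cdot X\ \text{ is a bijection from }\ \{\xi\in\mathfrak h:[h,\xi]=-\xi\}\ \text{ to }\ \{H\in\mathcal L:h\cdot H=0\}. \tag{5}
$$

The map takes values in the second space because $h\cdot X=X$. It is onto because $\eta\cdot X=H-PHQ$. If $[h,\xi]=-\xi$, then $\xi_1=(I-P)\xi_1P$ and $\xi_2=Q\xi_2(I-Q)$. The equation $\xi_1X=X\xi_2$ then forces both of its sides to vanish, and hence $\xi=0$. This proves (5).

Since $\dot h=[\eta-\eta^*,h]$ and $\mathcal L^\circ$ is connected, the $h_X$ are conjugate under inner automorphisms of $\mathfrak h$. They therefore share one central component $z$. It is nonzero because $\operatorname{tr}P>0$. As the $h_X$ generate $\mathfrak h$, the element $z$ spans the center, and the component $h_i$ of $h$ in each $\mathfrak s_i$ is nonzero.

An irreducible $\mathfrak h$-module is a tensor product of irreducible $\mathfrak s_i$-modules, on which $z$ acts as a scalar. Two nontrivial factors would give $h$ at least three eigenvalues. Hence there are orthogonal decompositions

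$$
E=E_0\oplus\dots\oplus E_r,\qquad F=F_0\oplus\dots\oplus F_r,\qquad\mathcal L=\mathcal L_0\oplus\dots\oplus\mathcal L_r .
$$

The index $i\ge1$ collects the irreducible summands on which $\mathfrak s_i$ acts nontrivially, and the other simple ideals act trivially there. On an irreducible summand of index $0$, all the $h_X$ act as one scalar, $0$ or $1$.

By the choice of $E$ and $F$, this scalar is $1$ on $E_0$ and $0$ on $F_0$. Thus $E_0=\bigcap M(X)$ and $F_0=\bigcap M(X^*)$, the intersections being over $\mathcal L^\circ$. The scalar is $1$ on $\mathcal L_0$, because $h_X\cdot X=X$ and $\mathcal L^\circ$ spans $\mathcal L$. So $H=PHQ$ for all $H\in\mathcal L_0$ and all $X\in\mathcal L^\circ$. That is, $\mathcal L_0\subset\operatorname{Hom}(F_0,E_0)$.

For $i\ge1$ we have $\mathcal L_i=\mathfrak s_i\cdot\mathcal L_i$, and the other simple ideals annihilate $\mathcal L_i$. Its members therefore have components only in

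$$
\operatorname{Hom}(F_0,E_i),\qquad\operatorname{Hom}(F_i,E_0),\qquad\operatorname{Hom}(F_i,E_i).
$$

Let $X_i$ be the component of $X\in\mathcal L^\circ$ in $\mathcal L_i$, and let $\Pi_N$ denote the orthogonal projection onto $N$. Since $M(X)=hE$ and $\ker X=hF$, we obtain

$$
\begin{aligned}M(\Pi_NX_i)&=hN&&\text{for every submodule }N\subset E_i,\\ \ker(X_i|_N)&=hN&&\text{for every submodule }N\subset F_i.\end{aligned} \tag{6}
$$

Here $0\ne hN\ne N$ whenever $N\neq0$. Finally, (5) restricts to a bijection between the corresponding subspaces of $\mathfrak s_i$ and $\mathcal L_i$.

*Step 4: each $\mathcal L_i$ is described by one variable.* Fix $i\ge1$. Since $\mathfrak h$ acts faithfully, $E_i\oplus F_i\ne0$.

Suppose that $\mathfrak s_i$ is not isomorphic to any $\mathfrak{sl}_q$. Then $h_i$ has eigenvalues $\pm\frac12$ on $\mathcal L_i$ and integer eigenvalues on $\operatorname{Hom}(F_i,E_i)$, so $\mathcal L_i$ has no component there. Let $N\subset E_i$ be irreducible. By Schur's lemma, the submodule $\Pi_N\mathcal L_i$ of $\operatorname{Hom}(F_0,N)$ is all of $\operatorname{Hom}(F',N)$ for some subspace $F'\subset F_0$. By (6), the spaces $h_XN$ then form a dense subset of a Grassmannian of proper nonzero subspaces of $N$. The orthogonal projections onto these spaces span $\operatorname{End}N$, so $\mathfrak s_i\cong\mathfrak{sl}(N)$, a contradiction. If $E_i=0$, the same argument applies to $N\subset F_i$, with kernels in place of images.

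We may therefore identify $\mathfrak s_i$ with $\mathfrak{sl}(U)$, $U=\mathbb C^q$, in a way that respects adjoints. Then $h_i=\pi-(p/q)I$, where $\pi$ is an orthogonal projection of rank $p$. Replacing $U$ by its dual $U'$ replaces $p$ by $q-p$. By Schur's lemma, all the isomorphisms of irreducible modules used below may be taken unitary.

Suppose first that $2\le p\le q-2$. All irreducible summands of index $i$ are copies of $U$ or $U'$ as $\mathfrak s_i$-modules. Let $\zeta$ be a primitive $q$th root of unity. The matrix $\zeta I\in SL(U)$ has eigenvalues among $\zeta^{\pm1}$ on $\mathcal L_i$, and among $1,\zeta^{\pm2}$ on $\operatorname{Hom}(F_i,E_i)$. As $q\ge4$, the module $\mathcal L_i$ has no component in the latter space.

Nor can $\mathcal L_i$ contain both $U$ and $U'$. Indeed, $h\cdot X=X$ shows that the corresponding components $x$ and $y$ of $X$ would satisfy $\pi x=x$ and $y\circ\pi=0$. Then $y(x)=0$ on the dense set $\mathcal L^\circ$, although $x$ and $y$ are independent. After dualizing if necessary, $\mathcal L_i$ is a sum of $a$ copies of $U$. Comparing dimensions in (5) gives $a(q-p)=p(q-p)$, so $a=p$.

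Thus $X_i$ is parametrized by a general $q\times p$ matrix $Z$. By (6) and Schur's lemma, we reach the following description.

($*$) Each irreducible summand of $E_i$ is a copy of $U$, and the component of $X_i$ into it is $ZS_\nu^*$, for a constant map $S_\nu:\mathbb C^p\to F_0$. Each irreducible summand of $F_i$ is a copy of $U'$, and the restriction of $X_i$ to it is $R_\nu Z^T$, for a constant map $R_\nu:\mathbb C^p\to E_0$.

Up to duality, it remains to treat $p=1$. Send $z$ to $I/q$ and the other simple ideals to $0$. This defines a homomorphism from $\mathfrak h$ onto $\mathfrak{gl}(U)$ with $h\mapsto\pi$. On $\Lambda^jU$, the element $\pi$ of $\mathfrak{gl}(U)$ acts as a projection of rank $\binom{q-1}{j-1}$ and nullity $\binom{q-1}{j}$.

Each irreducible summand of index $i$ is some $\Lambda^jU$, $0<j<q$. This holds even as an $\mathfrak h$-module, because $h$ has eigenvalues $0$ and $1$ on both. Also $F_0$ is a sum of copies of $\Lambda^0U$, and $E_0$ is a sum of copies of $\Lambda^qU$. By Pieri's rule, a $\mathfrak{gl}(U)$-map $\Lambda^lU\otimes\Lambda^jU\to\Lambda^{j'}U$ vanishes unless $j'=j+l$, and is then a multiple of the exterior product. By (5), the numbers $\binom{q-1}{l}$, taken over the summands $\Lambda^lU$ of $\mathcal L_i$, add up to $q-1$. This leaves three cases.

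(a) $\mathcal L_i\cong U$. Write $Z$ for the vector corresponding to $X_i$. For $1\le j\le q-2$, the map $X_i$ sends the copies of $\Lambda^jU$ in $F_i$ to the copies of $\Lambda^{j+1}U$ in $E_i$ by $\varepsilon_j(Z)\otimes\Theta_j$, with $\Theta_j$ constant. By (6), $\Theta_j$ is bijective. Its singular value decomposition splits this map into blocks $c\,\varepsilon_j(Z)$. The remaining summands are copies of $U$ in $E_i$ and of $\Lambda^{q-1}U$ in $F_i$. They carry components $ZS_\nu^*$ and $R_\nu Z^T$ as in ($*$).

(b) $\mathcal L_i\cong\Lambda^{q-2}U$, with $q\ge4$. The possible components are

$$
\Lambda^0U\to\Lambda^{q-2}U,\qquad\Lambda^1U\to\Lambda^{q-1}U,\qquad\Lambda^2U\to\Lambda^qU .
$$

For an irreducible summand of $E_i$ or $F_i$, the first and third give rank at most $1$, whereas (6) demands rank $\binom{q-1}2>1$. So only the second occurs. For $\omega\in\Lambda^{q-2}U$, its matrix is that of the form $(x,y)\mapsto\omega\wedge x\wedge y$, which is a general skew-symmetric matrix $Z$. As in (a), $X_i$ splits into blocks $cZ$ which exhaust $E_i$ and $F_i$. By (6) the general $Z$ is singular, so $q$ is odd.

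(c) $\mathcal L_i$ is a sum of $q-1$ copies of $\Lambda^{q-1}U$, with $q\ge3$. Pieri's rule excludes a component in $\operatorname{Hom}(F_i,E_i)$. After dualizing, $p=q-1$ and $\mathcal L_i$ is a sum of $p$ copies of $U$. We obtain ($*$) as before.

*Step 5: assembly.* Step 4 provides a block system with one variable for each $i\ge1$. It also gives orthogonal decompositions into submodules, $E=E_0\oplus E_t\oplus E_s$ and $F=F_w\oplus F_0\oplus F_s$, with orthonormal bases in which the members of $\mathcal L$ are

$$
X=\begin{pmatrix}R_wB_w&X_0&0\\0&B_tS_t^*&0\\0&0&B_s\end{pmatrix},\qquad B\in\mathcal B,\quad X_0\in\mathcal L_0 .
$$

Here $R_w$ and $S_t$ are formed by placing the $R_\nu$, respectively the $S_\nu$, side by side.

Take $X\in\mathcal L^\circ$ with $B\in\mathcal B^\circ$. The kernel of $R_wB_w$ is $hF_w$, whose codimension in $F_w$ is the number of rows of $B_w$. Hence $R_w$ has full column rank. The image of $B_tS_t^*$ is $hE_t$, whose dimension is the number of columns of $B_t$. Hence $S_t$ has full column rank. Complete these to bases $[R_w,R_0]$ of $E_0$ and $[S_0,S_t]$ of $F_0$, and write

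$$
X_0=[R_w,R_0]\begin{pmatrix}K_1&K_2\\G&K_3\end{pmatrix}[S_0,S_t]^* .
$$

This gives (2), except that $G$ is not yet known to be square. Since $E_0\subset M(X)$, every vector $(0,y,0,0)$ equals $Tx$ for some $x=(x_1,x_2,x_3,x_4)$. Then $B_tx_3=0$, so $x_3=0$ and $y=Gx_2$. Thus $G$ is onto. In the same way, $F_0\subset M(X^*)$ shows that $G^*$ is onto. So $G$ is square and nonsingular. ∎

Remark: If $d\ge2$ and all nonzero members of $\mathcal L$ have the same rank, the description of $\mathcal L^\circ$ leaves room for only one variable, a vector, and forces $K=0$. Such a space has a complex $\mathcal L^+$ only if it is flat and is built from exterior multiplications, among which we count $Z$ and $Z^T$.

We now specialize to flat spaces. The blocks $K_1,K_2,K_3$ then collapse into a rank augmenting update.

**Theorem 2.** *The space $\mathcal L$ is flat if and only if*

$$
\mathcal L=\{R\operatorname{diag}(B_w,G,B_t,B_s)S^* : B\in\mathcal B,\ G\in\mathcal J\}, \tag{7}
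$$

*where $\mathcal B$ is the space of a block system, $R$ and $S$ are as in (2), and $\mathcal J$ is a Jordan algebra of $k\times k$ matrices, $k\ge0$. The members of $\mathcal L$ are then*

$$
A+(V_1+W_1)G(V_2+W_2)^*,\qquad A=R\operatorname{diag}(B_w,0,B_t,B_s)S^*,
$$

*with fixed $V_i$ and $W_i$ that satisfy the hypotheses of (1) throughout $\mathcal L^\circ$.*

Proof: A Jordan algebra contains all powers of its members, and hence their inverses when these exist. Since $\mathcal B$ is flat, (3) shows that (7) is flat.

Conversely, a flat space has the form given in Theorem 1. The matrices (3) span a space of dimension $d$, which is their tangent space at every point. Let $\mathcal M_0$ be the subspace on which the first, third and fourth diagonal blocks vanish. The map $B\mapsto B^+$ is an immersion. So at every point $(B,K)$ of maximal rank, $\mathcal M_0$ is exactly the set of derivatives of (3) with respect to $K$.

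It follows that the first block row of a member of $\mathcal M_0$ has its columns in $M(B_w^+)$ for *every* $B\in\mathcal B^\circ$. These spaces have zero intersection, since each block contributes an arbitrary $p$-dimensional subspace of $\mathbb C^q$ with $p<q$. So the first block row vanishes. Likewise the third block column vanishes.

Now $B_w^+$ is injective and $B_t^+$ is onto. Hence the three matrices

$$
L_1=K_1G^{-1},\qquad L_3=G^{-1}K_3,\qquad K_2-K_1G^{-1}K_3
$$

are constant on the connected set where $\det G\ne0$. The last is homogeneous of degree one in $K$, so it is zero. Therefore

$$
\begin{pmatrix}B_w&K_1&K_2\\0&G&K_3\\0&0&B_t\end{pmatrix}
=\begin{pmatrix}I&L_1&0\\0&I&0\\0&0&I\end{pmatrix}
\begin{pmatrix}B_w&0&0\\0&G&0\\0&0&B_t\end{pmatrix}
\begin{pmatrix}I&0&0\\0&I&L_3\\0&0&I\end{pmatrix}.
$$

Absorbing the outer factors into $R$ and $S$ changes only $\Gamma$ and $\Delta$. After also absorbing one nonsingular value of $G$ into $R$, we have (7) for a linear space $\mathcal J$ containing $I$. In these coordinates $\mathcal M_0$ is identified with $G^{-1}\mathcal JG^{-1}$, for every nonsingular $G\in\mathcal J$. Comparison with $G=I$ gives $G\mathcal JG=\mathcal J$, so $G^2\in\mathcal J$. By continuity, $\mathcal J$ is a Jordan algebra.

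Finally, write $R=[R_w,R_0,R_t,R_s]$. Let $V_1$ be the orthogonal projection of $R_0$ onto $M(R_w)$, and put $W_1=R_0-V_1$. For $B\in\mathcal B^\circ$ we have $M(V_1)\subset M(R_w)\subset M(A)$. The matrix $W_1$ has full column rank. Its columns are orthogonal to those of $R_w$, $R_t$ and $R_s$, and hence to $M(A)$. Define $V_2$ and $W_2$ in the same way from $S=[S_w,S_0,S_t,S_s]$, by projecting $S_0$ onto $M(S_t)$. ∎

In updating problems the matrix $A$ is usually held fixed, so that the family is affine. Every complex affine space not containing $0$ is a level set of a linear form on its span.

**Corollary.** *Let $\lambda\ne0$ be a linear form on $\mathcal L$. The matrices $X^+$ with $X\in\mathcal L^\circ$ and $\lambda(X)=1$ lie in a complex affine space of dimension $d-1$ if and only if $\mathcal L$ has the form (7) and $\lambda$ divides the polynomial $\det G$.*

Proof: Suppose they lie in such a space. By homogeneity and continuity, its span contains $\mathcal L^+$. So $\mathcal L$ is flat, the span has dimension $d$, and the affine space is given in it by a linear equation $\mu=1$. It follows that $\lambda(X)\mu(X^+)=1$ on $\mathcal L^\circ$, so the hyperplane $\lambda=0$ misses $\mathcal L^\circ$. A variable drops rank only in codimension at least two. Hence $\det G$ vanishes on this hyperplane, and $\lambda$ divides it.

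Conversely, a linear factor $\lambda$ of $\det G$ depends only on $G$, and we may scale it so that $\lambda(I)=1$. Then $\lambda(G)$ is an eigenvalue of $G$ for every $G\in\mathcal J$. Apply this to $G+tG^{-1}$. Some eigenvalue $\alpha$ of $G$ satisfies $\lambda(G)+t\lambda(G^{-1})=\alpha+t/\alpha$ for infinitely many $t$, so $\lambda(G^{-1})=1/\lambda(G)$. The inverses in question therefore satisfy the affine equation $\lambda(G^{-1})=1$. ∎

The inverses of the members of lower rank need not lie in the span of $\mathcal L^+$. Requiring them to fill a linear space together with $\mathcal L^+$ leaves only weighted J\*-algebras. The proof uses the Tits–Kantor–Koecher construction and Weyl's unitary trick. The link between Moore–Penrose inverses and graded Lie algebras appears in the work of Tevelev [15].

**Theorem 3.** *The set $\{X^+:X\in\mathcal L\}$ is a linear space if and only if $\mathcal L=D_1\mathcal TD_2$, where $\mathcal T$ is a J\*-algebra and $D_1$, $D_2$ are positive definite matrices that commute with $TT^+$ and $T^+T$, respectively, for every $T\in\mathcal T$.*

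Proof: In a J\*-algebra, polarization gives $TH^*T\in\mathcal T$ for all $T,H\in\mathcal T$. So $\mathcal T$ contains every $T(T^*T)^j$, and by interpolation it contains $T^{+*}$. The involution $T\mapsto T^{+*}$ thus maps $\mathcal T$ onto itself. Since $(D_1TD_2)^+=D_2^{-1}T^+D_1^{-1}$, the condition is sufficient.

Now suppose that $\mathcal M=\{X^+:X\in\mathcal L\}$ is a linear space. Then $\mathcal L^+=\mathcal M^\circ$, so (4) holds. For $Y\in\mathcal M^\circ$ and $H\in\mathcal L$ we get $YHY=-\partial(PHQ)\in\mathcal M$. By continuity and symmetry, $Y\mathcal LY\subset\mathcal M$ and $X\mathcal MX\subset\mathcal L$ for all $Y\in\mathcal M$ and $X\in\mathcal L$.

Place $\mathcal L$ in the upper right corner and $\mathcal M$ in the lower left corner of the matrices of order $m+n$. The polarized inclusions show that $\mathfrak g=\mathcal L+[\mathcal L,\mathcal M]+\mathcal M$ is a Lie algebra. From $[[X,X^+],X]=2X$ and $[[X,X^+],X^+]=-2X^+$ we get $\mathfrak g=[\mathfrak g,\mathfrak g]$.

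The radical of a matrix Lie algebra is orthogonal to its derived algebra under the trace form [16, Ch. I, §5]. If $x$ lies in the radical of $\mathfrak g$ and has upper right corner $X$, then $0=\operatorname{tr}(xX^+)=\operatorname{rank}X$. The lower left corner vanishes in the same way. The radical is thus a block diagonal ideal, so it commutes with $\mathcal L$ and $\mathcal M$ and is central. By Levi's theorem and $\mathfrak g=[\mathfrak g,\mathfrak g]$, it is zero. Hence $\mathfrak g$ is the Lie algebra of a closed, connected, semisimple complex matrix group $\mathsf G$.

Let $\Sigma$ be the closure of the group generated by the unitary matrices $\exp(\mathrm it[X,X^+])$ and $\operatorname{diag}(e^{\mathrm it}I,I)$, for $X\in\mathcal L$ and real $t$. It is compact and connected, and it normalizes $\mathsf G$. So $\mathsf G\Sigma$ is a connected Lie group. In such a group every compact subgroup lies in a maximal one, and the maximal ones are conjugate [17, Ch. XV]. Hence some compact subgroup contains both $\Sigma$ and a compact real form of $\mathsf G$. It preserves an inner product $x^*D^2y$, with $D$ positive definite.

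Since $\Sigma$ is unitary, it commutes with $D$. Thus $D=\operatorname{diag}(D_1^{-1},D_2)$, where $D_1$ commutes with every $XX^+$ and $D_2$ with every $X^+X$. The algebra $D\mathfrak gD^{-1}$ is spanned by skew-Hermitian matrices, so it is closed under adjoints. Its upper right corner $\mathcal T=D_1^{-1}\mathcal LD_2^{-1}$ therefore contains $[[T,T^*],T]=2TT^*T$ along with $T$. Finally, $T=D_1^{-1}XD_2^{-1}$ has the same column and row spaces as $X$, which gives the commutation conditions. ∎

Remark: Complex scalars are essential to these theorems. Consider

$$
X^T=\begin{pmatrix}5s&3t&4t&0\\-3t&5s&0&4t\end{pmatrix}.
$$

For real $(s,t)\ne(0,0)$ we have $X^+=X^T/(25s^2+25t^2)$, so the real pencil has a linear space of inverses. Yet (4) fails at $t=0$. Every real sums of squares formula in the sense of Hurwitz likewise gives a real space with a linear space of inverses. We do not classify the real spaces.

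We close with least squares regression, where the design matrix $X$ has full column rank and $X^+$ maps the observations to the estimates. Wide and singular blocks cannot occur, and $S$ is an arbitrary nonsingular matrix. By conjugating $\mathcal J$ and adjusting $S$, we may take $\Gamma=I$. Theorem 2 then says that a complex linear space of designs, of full column rank in general, is flat exactly when

$$
XS^{-*}=[\,R_0G,\ R_1Z_1,\ \dots,\ R_aZ_a\,].
$$

Here $[R_0,\dots,R_a]$ has orthonormal columns, $G$ ranges over a Jordan algebra, and the $Z_\nu$ are tall variables, any two of which are equal or independent. Thus one fixed change of covariates must split every design in the space into mutually orthogonal groups of columns of these types.

Centering is the simplest such change. Let $\mathbf 1$ be the vector of $m$ ones, and consider the designs

$$
X=[\,\mathbf 1,\ \tilde X+\mathbf 1\bar x^T\,].
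$$

Here $\tilde X$ ranges over all $m\times p$ matrices with zero column sums, $m\ge p+2$, and the vector of means $\bar x$ ranges independently over an affine space. The span of these designs has the form (2), with one tall block, and on the designs themselves $G=1$ and $K_3=\bar x^T$. The inverses of the full rank members of the span therefore always form a complex manifold. The proof of Theorem 2 shows that flatness forces $G^{-1}K_3$ to be constant. By the Corollary, the matrices $X^+$ of the full rank designs lie in an affine space of the same dimension as the family exactly when $\bar x$ is held fixed.

In conclusion, over the complex numbers a single application of (1) produces every flat space from a Jordan algebra and a block system. The classification of flat spaces of singular or rectangular matrices is thereby reduced to the nonsingular problem studied in [5–8].

**REFERENCES**

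1. K.S. Riedel, "A Sherman–Morrison–Woodbury identity for rank augmenting matrices with application to centering", *SIAM J. Matrix Anal. Appl.*, **13**, p. 659, (1992); arXiv:1803.10405.
2. J.A. Fill and D.E. Fishkind, "The Moore–Penrose generalized inverse for sums of matrices", *SIAM J. Matrix Anal. Appl.*, **21**, p. 629, (2000).
3. S. Eriksson and J. Nordqvist, "Inverting the sum of two singular matrices", *Results Appl. Math.*, **22**, 100463, (2024).
4. J. Öinert, "Invertibility of structured perturbations of singular matrices over unital rings", arXiv:2610.01948, (2026).
5. S.T. Jensen, "Covariance hypotheses which are linear in both the covariance and the inverse covariance", *Ann. Statist.*, **16**, p. 302, (1988).
6. M. Huhtanen, "Differential geometry of matrix inversion", *Math. Scand.*, **107**, p. 267, (2010).
7. A. Bik, H. Eisenmann and B. Sturmfels, "Jordan algebras of symmetric matrices", arXiv:2010.00277, (2020).
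8. R.A. Dinu and M. Vodička, "Self-inverse linear subspaces of matrices", arXiv:2606.21214, (2026).
9. L.A. Harris, "Bounded symmetric homogeneous domains in infinite dimensional spaces", *Lecture Notes in Math.*, **364**, p. 13, Springer, (1974).
10. M. Neal and B. Russo, "Contractive projections and operator spaces", *Trans. Amer. Math. Soc.*, **355**, p. 2223, (2003).
11. D. Bohle and W. Werner, "The universal enveloping TRO of a JB\*-triple system", arXiv:1005.3197, (2010).
12. I. Satake, "Holomorphic imbeddings of symmetric domains into a Siegel space", *Amer. J. Math.*, **87**, p. 425, (1965).
13. P. Deligne, "Variétés de Shimura: interprétation modulaire, et techniques de construction de modèles canoniques", *Proc. Sympos. Pure Math.*, **33**, part 2, p. 247, (1979).
14. G.H. Golub and V. Pereyra, "The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate", *SIAM J. Numer. Anal.*, **10**, p. 413, (1973).
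15. E. Tevelev, "Moore–Penrose inverse, parabolic subgroups, and Jordan pairs", arXiv:math/0101107, (2001).
16. N. Bourbaki, *Lie Groups and Lie Algebras, Chapters 1–3*, Springer, Berlin, 1989.
17. G. Hochschild, *The Structure of Lie Groups*, Holden-Day, San Francisco, 1965.
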